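# Optimal Couplings for Ordinal Comparison of Light-Tailed Discrete Event Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast ordinal comparison can converge when every coupling of the simulated designs is allowed. Suppose that the cumulative rewards obey a sample-path large deviation principle with convex local rate. Then the maximal rate is the lowest height at which a branch of the best design's rate function meets the corresponding branch of a competitor's, provided that they cross there. A single coupling attains this rate without knowledge of the run length. For finite, irreducible, aperiodic Markov chains with transversal interior crossings, a single coupling minimizes the error probability up to a constant factor at all large run lengths. For two such chains, common random numbers and all other nonanticipating couplings have a strictly smaller rate, unless the cumulant generating functions differ only by location and scale. The optimal coupling uses the laws of the designs jointly. No scheme that generates each design from shared randomness and its own law alone, without knowing the run length, guarantees a positive fraction of the maximal rate.

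**Key Words.** Discrete event dynamic systems, ordinal comparison, convergence rate, coupling, common random numbers.

## 1. Introduction

Suppose that $N$ designs $\theta_1,\dots,\theta_N$ of a discrete event dynamic system are simulated in order to find the one with the largest long-run performance $J(\theta)$. Number them so that $J(\theta_1)>\dots>J(\theta_N)$. A run of length $t$ produces time averages $h(\theta_i,t)$, and the design with the largest average is selected. The indicator process $I(t)$ equals 1 if $h(\theta_1,t)\ge h(\theta_i,t)$ for all $i$, and 0 otherwise. The model fixes the law of each trajectory but leaves their joint law, or coupling, free. Which coupling makes $\operatorname{Prob}[I(t)=0]$ decay fastest?

Ordinal optimization was introduced in Ref. 1, and exponential decay was studied in Refs. 2–3. Dai and Chen posed the question above in Ref. 4. They showed that common random numbers (CRN) maximize the rate for monotone systems, among schemes that correlate only random numbers carrying the same index. A similar restriction underlies the general optimality results for variance and expected distance in Refs. 5–6.

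More is known when one run length $t$ is prescribed. The smallest error probability is then given by Strassen's duality (Ref. 7), and Yu determines the exponent of such problems for i.i.d. samples (Ref. 8). Conditions under which one sum is stochastically larger than another for every large $t$ appear in Refs. 9–10. These results use a different coupling for each $t$, so they do not describe an indicator process. When the goal is to make two copies of a chain equal, Griffeath's coupling is optimal at all times (Ref. 11). For order in place of equality, Ref. 12 studies Strassen's theorem for eventual domination, but we know of no earlier result that identifies the best rate.

This paper finds that rate under a sample-path large deviation assumption, with no monotonicity assumption and no restriction on the coupling. Except when two rate functions touch without crossing, the rate can be read from their graphs, and knowing the run length does not improve it (Theorem 4.1). For finite ergodic Markov chains with regular crossings, one coupling is optimal up to a constant factor at all large times (Theorem 5.1).

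For a regular pair of chains, CRN loses an exponential factor unless a location-scale relation holds (Theorem 6.1). In Example 6.1, a performance gap $\Delta$ gives CRN a rate of order $\Delta^2$, while the maximal rate has order $\Delta$.

The optimal coupling looks ahead and depends on the laws of the designs, including their order. It is therefore a benchmark for simulation design rather than a selection algorithm. Theorem 6.2 shows that no scheme treating each design separately, with an unspecified run length, comes within a constant factor of the maximal rate for all pairs.

## 2. Couplings and Covers

Let $S_i(t)=t\,h(\theta_i,t)$ be the cumulative reward. We take it to be continuous with $S_i(0)=0$; discrete-time sums are interpolated linearly. It suffices to couple these processes, since the states can then be sampled conditionally.

For a pair of designs, call the better one $X$ and the worse one $Y$. Their cumulative rewards $x,y$ have laws $P,Q$, and we put $\mu=(J_X+J_Y)/2$. The reflected pair is $(-Y,-X)$, in which $-Y$ is the better design.

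The plan is to give each unusually high path of $Y$ a partner path of $X$ that is higher and much more likely. Low paths of $X$ are treated in the same way.

**Definition 2.1.** A cover for $(X,Y)$ is a measurable partition of $Q$-almost all paths into a set $B_0$ and countably many classes $B$. Each class has a time $t_B$ and a partner set $B'$ with $P(B')>0$, such that:

(i) for some $t_0$, we have $y(t)<\mu t$ whenever $y\in B_0$ and $t\ge t_0$;

(ii) $x(t)>y(t)$ whenever $x\in B'$, $y\in B$, and $t\ge t_B$;

(iii) for every $x$, the load $\sum_B 1_{B'}(x)\,Q(B)/P(B')$ is at most $1/2$.

The delay of the cover is $D(t)=\sum_{B:\,t_B>t}Q(B)$.

**Lemma 2.1.** Suppose that $(X,Y)$ and $(-Y,-X)$ have covers with delays $D_1,D_2$. Then some coupling satisfies, for all large $t$,
$$\operatorname{Prob}[x(s)\le y(s)\text{ for some }s\ge t]\le D_1(t)+D_2(t).$$

**Proof.** After a change of signs, the second cover partitions the $x$-paths into a set $E_0$ and classes $E$, with partner sets $E'$ of $y$-paths. For measurable functions $\alpha(x),\beta(y)$ with values in $[0,1]$, put
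$$U\beta=\sum_B\frac{1_{B'}}{P(B')}\int_B\beta\,dQ,\qquad V\alpha=\sum_E\frac{1_{E'}}{Q(E')}\int_E\alpha\,dP.$$
By (iii), the map $(\alpha,\beta)\mapsto(1-U\beta,\,1-V\alpha)$ preserves this set of pairs and is a contraction in the supremum norm. Let $(\alpha,\beta)$ be its fixed point. The measure
$$\sum_B P(\cdot\mid B')\otimes(\beta Q)|_B+\sum_E(\alpha P)|_E\otimes Q(\cdot\mid E')$$
has marginals $P-(\alpha P)|_{E_0}$ and $Q-(\beta Q)|_{B_0}$. The two missing parts therefore have equal mass. Adding any coupling of them gives a coupling of $P$ and $Q$.

On $E_0\times B_0$ we have $x(s)>\mu s>y(s)$ after a fixed time. By (ii), the other terms allow an error at a time $s\ge t$ only if $t_B>t$ or $t_E>t$. Such terms have total mass at most $D_1(t)+D_2(t)$. □

## 3. Crossing Levels for Ordinal Comparison

Write $S^{(n)}(v)=S(nv)/n$ for real $n>0$.

**Assumption 3.1.** For each design, $S^{(n)}$ satisfies the large deviation principle in $C[0,1]$, with the uniform norm, speed $n$, and good rate function
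$$A(f)=\int_0^1\phi(f'(v))\,dv.$$
Here $A(f)=\infty$ unless $f$ is absolutely continuous with $f(0)=0$. The function $\phi:\mathbb R\to[0,\infty]$ is convex, has compact level sets, and vanishes exactly at $J$.

By scaling, the same principle holds on every interval $[0,T]$. By contraction and Jensen's inequality, $h(\theta,t)$ has rate function $\phi$.

**Remark 3.1.** The assumption concerns the marginal laws only. It holds for i.i.d. rewards with an everywhere finite moment generating function, by Mogulskii's theorem (Ref. 13). It also holds for finite irreducible Markov chains in discrete or continuous time: their cumulative rewards are uniformly Lipschitz, and the Gärtner–Ellis theorem applies to any finite set of increments. It fails for the queue length of an M/M/1 queue with infinite buffer (Ref. 14), which is not covered here.

**Lemma 3.1.** Under Assumption 3.1, for each $m<J$ there is $\kappa>0$ such that
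$$\operatorname{Prob}[S(s)\le ms\text{ for some }s\ge t]\le e^{-\kappa t}$$
for large $t$. The symmetric statement holds for $m>J$.

**Proof.** On the closed set $\{f:f(v)\le mv\text{ for some }v\in[1/2,1]\}$, Jensen's inequality gives $A\ge\phi(m)/2>0$. Apply the large deviation upper bound at $n=2^jt$, and sum over $j\ge1$. □

Describe the two branches of $\phi$ by
$$u(r)=\max\{p:\phi(p)\le r\},\qquad l(r)=\min\{p:\phi(p)\le r\},\qquad r\ge0.$$
The functions $u$ and $-l$ are concave, nondecreasing, and continuous, with $u(0)=l(0)=J$.

**Definition 3.1.** For a pair $(X,Y)$, put $d(r)=\min\{u_X(r)-u_Y(r),\ l_X(r)-l_Y(r)\}$. The contact level and the crossing level are
$$C(X,Y)=\inf\{r:d(r)\le0\},\qquad \bar C(X,Y)=\inf\{r:d(r)<0\},$$
with $\inf\emptyset=\infty$. The upper contact level is $C^u(X,Y)=\inf\{r:u_X(r)\le u_Y(r)\}$. For $N$ designs, put
$$C_*=\min_{i\ge2}C(\theta_1,\theta_i),\qquad \bar C_*=\min_{i\ge2}\bar C(\theta_1,\theta_i).$$

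Thus $C(X,Y)=\min\{C^u(X,Y),C^u(-Y,-X)\}>0$.

The equality $C_*=\bar C_*$ can fail only if two branches touch without crossing, which is exceptional. Indeed, add a constant $c$ to $h(\theta_1,t)$, keeping $\theta_1$ best. Then $\bar C_*(c)\le C_*(c')$ for $c<c'$, so the equality holds for all but countably many $c$.

Let $\varepsilon(t)$ be the infimum of $\operatorname{Prob}[I(t)=0]$ over all couplings, where the coupling may depend on $t$. The next bound uses the easy half of Strassen's duality; compare Ref. 8.

**Theorem 3.1.** Under Assumption 3.1, $\limsup_{t\to\infty}-t^{-1}\log\varepsilon(t)\le\bar C_*$.

**Proof.** Take a pair $(X,Y)=(\theta_1,\theta_i)$ and $r$ with $d(r)<0$. After reflection if necessary, there is $z$ with $u_X(r)<z<u_Y(r)$. Every coupling satisfies, for every real $c$,
$$\operatorname{Prob}[y(t)>x(t)]\ge Q[y(t)\ge c]-P[x(t)\ge c].\tag{1}$$
Take $c=zt$. The first term on the right is at least $e^{-rt-o(t)}$. The second is exponentially smaller, because $\phi_X(z)>r$. □

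## 4. Maximization of the Convergence Rate over All Couplings

The inequality $u_X>u_Y$ on $[0,R]$ says that $X$ can outdo $Y$ on deviations costing at most $R$ per unit time. It says nothing about short, expensive bursts of $Y$, which $X$ may be unable to follow. However, a rate $R$ permits errors until time $c/R$ on a path of total cost $c$. The next lemma uses this freedom, together with the classical device of the concave majorant, to let $X$ prepare for all bursts in advance.

**Lemma 4.1.** Under Assumption 3.1, let $R<C^u(X,Y)$, and let $f$ satisfy $0<c=A_Y(f)\le R$. There is a polygonal path $g$, with all slopes at least $J_X$, such that
$$A_X(g)<c,\qquad g>f\ \text{ on }[c/R,1].$$

**Proof.** Put $\tau=c/R$ and $\delta=\min_{[0,R]}(u_X-u_Y)>0$. Choose a grid on $[\tau,1]$, including the endpoints, so fine that linear interpolation changes $f$ by less than $\delta\tau/2$. Let $\hat f$ be the least concave majorant of the origin and the points of the graph of $f$ over this grid. Its pieces have lengths $\Delta_1,\Delta_2,\dots$ and decreasing slopes $p_1,p_2,\dots$, with $\Delta_1\ge\tau$.

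Put $r_j=\phi_Y(\max\{p_j,J_Y\})$, so that $p_j\le u_Y(r_j)$ and $r_1\ge r_2\ge\cdots$. Each piece is a chord of $f$, so Jensen's inequality gives $\sum_j\Delta_jr_j\le c$. Consequently,
$$r_j\le r_1\le c/\Delta_1\le R\qquad\text{for every }j.$$

By uniform continuity, there is $\gamma\in(0,1)$ with $u_X(\gamma r)\ge u_Y(r)+\delta/2$ on $[0,R]$. Let $g(0)=0$, and give $g$ the slope $u_X(\gamma r_j)$ on the $j$th piece. Then $A_X(g)\le\gamma c$. For $v\ge\tau$, we have $g(v)\ge\hat f(v)+\delta v/2>f(v)$. □

**Lemma 4.2.** Under Assumption 3.1, $(X,Y)$ has a cover whose delay is $O(e^{-Rt})$ for every $R<C^u(X,Y)$.

**Proof.** Let $\nu=\sup\{t:y(t)\ge\mu t\}$, which is a.s. finite by Lemma 3.1. Say that $y$ has level $n$ if $n-1<\nu\le n$. For $n\ge2$, such a path has $y^{(n)}$ in the closed set
$$G=\{f:f(v)\ge\mu v\text{ for some }v\in[1/2,1]\},$$
on which $A_Y>0$.

Fix $0<R<R'<C^u$. For each $f$ in the compact set $G\cap\{A_Y\le R'\}$, put $\tau=A_Y(f)/R'$, and take $g$ from Lemma 4.1 applied with $R'$. By lower semicontinuity, there is $\rho\in(0,J_X-\mu)$ such that
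$$g-f>2\rho\ \text{ on }[\tau,1],\qquad \inf_{\|\tilde f-f\|\le\rho}A_Y(\tilde f)>\max\{A_X(g),R\tau\}.\tag{2}$$
Cover the compact set by finitely many of these open balls, with data $(f_j,g_j,\tau_j,\rho_j)$.

Classify the paths of level $n$ by the first ball containing $y^{(n)}$. The $j$th class receives the time $t_B=n\tau_j$ and the partner set
$$B'=\{\|x^{(n)}-g_j\|<\rho_j\}\cap\{x(t)>\mu t\text{ for all }t\ge n\}.$$
The paths lying in no ball form one more class, with $t_B=n$ and $B'=\{x(t)>\mu t\text{ for all }t\ge n\}$. Condition (ii) follows from (2) before time $n$, and from $y(t)\le\mu t$ afterward.

For the $j$th class, extend $g_j$ to $[0,T]$ with slope $J_X$. If $x^{(n)}$ is within $\rho_j$ of this extension, then $x(t)>\mu t$ on $[n,Tn]$. By Lemma 3.1, with $T$ fixed and large,
$$P(B')\ge e^{-nA_X(g_j)-o(n)}-e^{-\kappa Tn}\ge e^{-nA_X(g_j)-o(n)}.$$
For the additional class, $P(B')\to1$ and $Q(B)\le e^{-R'n+o(n)}$. The latter bound holds because the uncovered part of $G$ is closed and has $A_Y>R'$. Together with (2) and the large deviation upper bound, these estimates give, for all large $n$,
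$$\sum_{B\text{ of level }n}Q(B)\left\{\frac1{P(B')}+e^{Rt_B}\right\}\le n^{-2}.\tag{3}$$

Now take $R_k\uparrow C^u$, and integers $3\le n_1<n_2<\cdots$ such that the construction for $R_k$ satisfies (3) for $n\ge n_k$. Use that construction on the levels $n_k\le n<n_{k+1}$, and let $B_0=\{\nu\le n_1-1\}$. Then (i) holds, and the load is at most $\sum_{n\ge3}n^{-2}<1/2$. Moreover, $\sum_BQ(B)e^{Rt_B}<\infty$ for every $R<C^u$, which gives the bound on the delay. □

**Theorem 4.1.** Under Assumption 3.1, there is a coupling of the $N$ infinite trajectories such that
$$\liminf_{t\to\infty}-\frac1t\log\operatorname{Prob}[I(s)=0\text{ for some }s\ge t]\ge C_*.\tag{4}$$
If $C_*=\bar C_*$, this coupling satisfies
$$\lim_{t\to\infty}-\frac1t\log\operatorname{Prob}[I(t)=0]=\lim_{t\to\infty}-\frac1t\log\varepsilon(t)=C_*,$$
and so maximizes the convergence rate over all couplings.

**Proof.** Apply Lemma 4.2 to each pair $(\theta_1,\theta_i)$ and to its reflection, and then apply Lemma 2.1. Generate $S_1$, and generate each $S_i$ from its conditional law given $S_1$ in the corresponding pair coupling. A union bound gives (4). Theorem 3.1 gives the matching bound. □

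Joining consecutive designs instead recovers the complete ranking at rate at least $\min_iC(\theta_i,\theta_{i+1})$.

**Remark 4.1.** When $C_*<\bar C_*$, the rate functions need not determine the answer. Take Bernoulli rewards with means $1>p>q>0$. Then $C_*=\min\{-\log q,-\log(1-p)\}$ and $\bar C_*=\infty$, and CRN never errs. Now add $1/2$ to the first reward of the worse design, which changes neither rate function. An error is forced whenever the worse design has only successes or the better one has only failures. The maximal rate therefore drops to $C_*$.

## 5. Optimal Error Probabilities for Markov Chains

Let each design be a finite, irreducible, aperiodic Markov chain $\{\xi_n\}$, with any initial distribution and $S(t)=\sum_{n=1}^tL(\xi_n)$. Times are now integers. Let $\Lambda(s)$ be the logarithm of the Perron–Frobenius eigenvalue of $[p(i,j)e^{sL(j)}]$. Then $\phi$ is the Legendre transform of $\Lambda$, and it is smooth and strictly convex in the interior of $\{\phi<\infty\}$.

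**Definition 5.1.** A pair $(X,Y)$ has a regular upper crossing if $C^u<\infty$, the point $z=u_X(C^u)=u_Y(C^u)$ is interior to both $\{\phi_X<\infty\}$ and $\{\phi_Y<\infty\}$, and $\phi_X'(z)\ne\phi_Y'(z)$. The pair is regular if $C(X,Y)<\infty$ and each of $(X,Y)$, $(-Y,-X)$ whose upper contact level equals $C(X,Y)$ has a regular upper crossing.

The following estimates are derived in the Appendix.

**Lemma 5.1.** Let $\mathcal P$ be a compact interval in the interior of $\{\phi<\infty\}$. There are constants $K,w,n_0$ such that, for every initial state and every $p\in\mathcal P$:

(a) if $\min\mathcal P>J$, then for all $n\ge1$ and all real $v$,
$$\operatorname{Prob}[S(n)\ge pn+v]\le Kn^{-1/2}e^{-n\phi(p)-\phi'(p)v};$$

(b) for $n\ge n_0$,
$$\operatorname{Prob}[pn\le S(n)\le pn+w]\ge K^{-1}n^{-1/2}e^{-n\phi(p)};$$

(c) for $n\ge0$,
$$\operatorname{Prob}\Big[\max_{j\le n}|S(j)-pj|\le w\sqrt n\Big]\ge e^{-n\phi(p)-K\sqrt n}.$$

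**Lemma 5.2.** If a pair of such chains has a regular upper crossing at level $C$, it has a cover with delay $O(t^{-1/2}e^{-Ct})$.

**Proof.** The construction uses a large integer $k_0$, chosen last. The constants $K$ and those implied by $O(\cdot)$ do not depend on $k_0$, except in Step 6.

*Step 1. Preliminaries.* We have $z>J_X$ and $\phi_X(z)=\phi_Y(z)=C$. Put $\lambda_X=\phi_X'(z)$, $\lambda_Y=\phi_Y'(z)$, and $\phi_X^+(p)=\phi_X(\max\{p,J_X\})$. Since $C$ is the first upper contact, $\phi_X^+<\phi_Y$ on $(J_Y,z)$. Hence $\lambda_X>\lambda_Y>0$.

Strict convexity gives $C<\lambda_Y(z-J_Y)$. We may therefore fix $m\in(J_Y,\mu)$ such that $b=z-m$ satisfies $\lambda_Yb>C$. Because $\lambda_X>\lambda_Y$, there is $\delta>0$ with
$$\phi_Y(p)-\phi_X^+(p)\ge\delta(z-p),\qquad m\le p\le z.\tag{5}$$

Fix $m'\in(J_X,z)$, and let
$$H_n=\{mj-w<x(n+j)-x(n)<m'j+w\text{ for all }j\ge0\}.$$
Take $w$ large enough for Lemma 5.1 on a compact neighborhood of $[J_X,z]$. By the strong law, we may also assume that $H_n$ has probability at least $1/2$ from every state at time $n$.

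If $x\in H_n$, $n<n'$, and both $|x(n)-zn|$ and $|x(n')-zn'|$ are at most $W$, then $(z-m')(n'-n)<2W+w$. Thus, for every $x$ and every $W\ge1$,
$$\#\{n:x\in H_n,\ |x(n)-zn|\le W\}=O(W).\tag{6}$$

*Step 2. The peak of $y$.* Let $T$ be the first maximizer of $y(t)-mt$, which exists a.s. Put
$$a=\lceil(y(T)-mT)/b\rceil\ge0,\qquad k=T-a.$$
Then
$$y(t)\le ba+mt=zt-b(t-a)\ \text{ for all }t,\qquad y(T)>zT-b(k+1).\tag{7}$$
Lemma 5.1(a) gives
$$Q[T=n,\ k=j]\le K(1+n)^{-1/2}e^{-Cn+\lambda_Ybj}.\tag{8}$$

*Step 3. Classes with $k\le k_0$.* Let $n_1$ be sufficiently large in terms of $k_0$. Put $B_0=\{k\le k_0,\ a<n_1-k_0\}$, which satisfies (i) by (7). For each $n\ge n_1$, define a class by
$$B=\{k\le k_0,\ a=n-k_0\},\qquad t_B=n,$$
$$B'=H_n\cap\{w\le x(n)-zn+bk_0\le2w\}.$$
For $x\in B'$ and $y\in B$, we have $x(n+j)>zn-bk_0+mj\ge y(n+j)$, which is (ii).

On $B$, we have $(T,k)=(n-i,k_0-i)$ for some $0\le i\le n$. Sum (8) over $i$, using $\lambda_Yb>C$ and $1+n\le(1+n-i)(1+i)$. This gives
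$$Q(B)\le Kn^{-1/2}e^{-Cn+\lambda_Ybk_0}.\tag{9}$$
Apply Lemma 5.1(b) with $p=z-(bk_0-w)/n$, and expand $\phi_X$ at $z$. For $n\ge n_1$,
$$P(B')\ge K^{-1}n^{-1/2}e^{-Cn+\lambda_Xbk_0}.$$
By (6), these classes contribute a load of at most
$$O(k_0)\,e^{-(\lambda_X-\lambda_Y)bk_0}.\tag{10}$$

*Step 4. Classes with $k>k_0$.* Fix an integer $M$ with $CM>\lambda_Yb$ and $M\phi_Y(m)>C$. Let $\omega$ be the last integer with $y(\omega)\ge z\omega$. By (7), $\omega\le a<T$. Put
$$\sigma=\max\{\omega+1,\ T-Mk,\ \lceil k/M\rceil\}\le T.$$

Form the least concave majorant of the points $(t,y(t))$ with $t\in\{0\}\cup\{\sigma,\dots,T\}$. Its first slope is at most $z$ because $\sigma>\omega$. Its last slope is at least $m$ by the definition of $T$. Hence all its slopes lie in $[m,z]$.

Cut $\{\sigma,\dots,T\}$ into $O(\sqrt k)$ consecutive blocks of at most $\lceil\sqrt k\rceil$ points. Keep the origin, and the first and last vertex of the majorant in each block that contains a vertex. Denote the retained times by $0=v_0<v_1<\dots<v_q=T$, so that $v_1\ge\sigma$ and $q=O(\sqrt k)$.

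The polygon through the retained points has slopes in $[m,z]$. It differs from the majorant only inside blocks, and there by $O(\sqrt k)$. By (7) and the bound on the slopes,
$$zv_j-b(k+1)\le y(v_j)\le zv_j.$$

Classify $y$ by $T$, $k$, $\sigma$, and the list of pairs $(v_j,\lfloor y(v_j)\rfloor)$, and set $t_B=\sigma$. For given $(T,k)$, there are at most $\exp O(\sqrt k\log k)$ classes.

Fix one member of a nonempty class $B$. Let $f$ be its polygon, with lengths $\Delta_j=v_j-v_{j-1}$ and slopes $p_j$. Every $y\in B$ satisfies
$$y\le f+O(\sqrt k)\ \text{ on }[\sigma,T],\qquad y(v_j)-y(v_{j-1})\ge p_j\Delta_j-2.$$
The Markov property, Lemma 5.1(a), and $\Delta_1\ge\sigma$ now give
$$Q(B)\le\sigma^{-1/2}\exp\Big\{-\sum_j\Delta_j\phi_Y(p_j)+O(\sqrt k)\Big\}.\tag{11}$$

*Step 5. Their partners.* Let $g$ be the polygon from the origin with lengths $\Delta_j$ and slopes $\max\{p_j,J_X\}$. Then $f(t)\le g(t)\le zt$. Let $B'$ consist of the paths $x\in H_T$ that satisfy
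$$0\le x(\sigma)-g(\sigma)-k^{4/5}\le w\tag{12}$$
and, on each interval $[s,s']$ among $[\sigma,v_1],[v_1,v_2],\dots,[v_{q-1},T]$,
$$\max_{s\le t\le s'}|x(t)-x(s)-g(t)+g(s)|\le w\sqrt{s'-s}.\tag{13}$$

By the Cauchy–Schwarz inequality, $\sum\sqrt{s'-s}\le\sqrt{qMk}=O(k^{3/4})$. Thus $x=g+k^{4/5}+O(k^{3/4})$ on $[\sigma,T]$. For large $k_0$, this gives $x>y+w$ on that interval. After time $T$,
$$x(T+j)>x(T)+mj-w>y(T)+mj\ge y(T+j).$$
This proves (ii).

Apply Lemma 5.1(b) to (12) and Lemma 5.1(c) to (13). The slope in (12) is shifted by $k^{4/5}/\sigma\le Mk^{-1/5}$, and $\sigma\ge k/M\ge n_0$, so the lemma applies when $k_0$ is large. Since $\phi_X$ is Lipschitz near $[J_X,z]$,
$$P(B')\ge\sigma^{-1/2}\exp\Big\{-\sum_j\Delta_j\phi_X^+(p_j)-O(k^{4/5})\Big\}.\tag{14}$$

The factors $\sigma^{-1/2}$ in (11) and (14) cancel. By (7), $\sum_j\Delta_j(z-p_j)=zT-f(T)\ge bk$. Hence (5) gives
$$Q(B)/P(B')\le e^{-\delta bk+O(k^{4/5})}.$$
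Also $|x(T)-zT|=O(k)$ on $B'$. By (6), for given $x$ and $k$, only $O(k)$ values of $T$ contribute to the load. Counting the classes for each $(T,k)$, the load from Step 4 is at most
$$\sum_{k>k_0}e^{-\delta bk+O(k^{4/5})}.$$
Choose $k_0$ so large that this sum and (10) are each at most $1/4$. Then (iii) holds.

*Step 6. The delay.* By (9), the classes of Step 3 have delay $O(t^{-1/2}e^{-Ct})$. Those of Step 4 have delay at most
$$Q[\omega\ge t]+Q[k\ge1,\ T>t+Mk]+Q[T>Mt].$$
Each term is $O(t^{-1/2}e^{-Ct})$. For the first, sum Lemma 5.1(a) with $p=z$ over $n\ge t$. For the second, sum (8) and use $CM>\lambda_Yb$. For the third, use $y(T)\ge mT$, Lemma 5.1(a) with $p=m$, and $M\phi_Y(m)>C$. □

**Theorem 5.1.** Let the designs be finite, irreducible, aperiodic Markov chains. Assume that $C_*<\infty$ and that every pair $(\theta_1,\theta_i)$ with $C(\theta_1,\theta_i)=C_*$ is regular. Then there are a single coupling and a constant $K$ such that, for all large integers $t$,
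$$K^{-1}t^{-1/2}e^{-C_*t}\le\varepsilon(t)\le\operatorname{Prob}[I(s)=0\text{ for some }s\ge t]\le Kt^{-1/2}e^{-C_*t}.$$

**Proof.** Repeat the proof of Theorem 4.1, using Lemma 5.2 for each pair or reflected pair whose upper contact level is $C_*$. For the others, Lemma 4.2 gives an exponentially smaller delay. This proves the last inequality. The middle one follows from the definition of $\varepsilon(t)$.

For the first inequality, take a regular upper crossing at level $C_*$, and put $c=zt+v$ in (1). Apply Lemma 5.1(b) to $Y$ with $p=z+v/t$, and Lemma 5.1(a) to $X$. For fixed $v$ and large $t$,
$$\varepsilon(t)\ge t^{-1/2}e^{-C_*t}\big(K^{-1}e^{-\lambda_Yv}-Ke^{-\lambda_Xv}\big),$$
where $K$ does not depend on $v$. Since $\lambda_X>\lambda_Y$, the bracket is positive for large $v$. □

Thus, under one coupling, the chance of any error from time $t$ onward is comparable to the smallest chance of error that can be achieved at time $t$ alone.

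## 6. Limits of Common Random Numbers

### 6.1. Nonanticipating Couplings

A coupling of chains is nonanticipating if, given the joint past, each chain takes its next step according to its own transition matrix. This class contains CRN under any step-by-step sampling rule, and all adaptive step-by-step couplings. Such couplings can fail to be maximal for the problem of making two chains meet (see Ref. 15). For regular pairs in ordinal comparison, they can attain the maximal rate only under a rigid relation between the designs.

**Theorem 6.1.** Let $(X,Y)$ be a regular pair of chains as in Section 5. Suppose that there are no constants $a>0$ and $c$ such that
$$\Lambda_Y(s)=\Lambda_X(as)+cs\qquad\text{for all }s.\tag{15}$$
Then there is $C'<C(X,Y)$ such that, for all large $t$, every nonanticipating coupling satisfies
$$\operatorname{Prob}[y(t)>x(t)]\ge e^{-C't}.$$

**Proof.** The hypotheses are invariant under reflection, so assume a regular upper crossing at level $C=C(X,Y)$. Let $z,\lambda_X,\lambda_Y$ be as in Lemma 5.2. Let $Z^X_t,Z^Y_t$ be the likelihood ratios (17) of the Appendix for the tilts $\lambda_X,\lambda_Y$.

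Uniformly in the initial state,
$$q^{-1}\log E[(Z_q^X)^s]\to\Lambda_X(s\lambda_X)-s\Lambda_X(\lambda_X)\qquad\text{as }q\to\infty,$$
and likewise for $Y$. Suppose that, for every $q$, some pair of initial states gave $Z_q^X$ and $Z_q^Y$ the same law. Then the two limits would agree for all $s$, which implies (15). Hence there is $q$ for which the laws differ for every pair of initial states.

Both ratios have mean one. The state spaces are finite and the sets of couplings are compact, so there is $\gamma>0$ such that
$$E\sqrt{Z_q^XZ_q^Y}=1-\tfrac12E\Big(\sqrt{Z_q^X}-\sqrt{Z_q^Y}\Big)^2\le e^{-\gamma q}$$
for all initial states and all couplings. Under a nonanticipating coupling, this bound holds conditionally on each successive block of $q$ steps. An incomplete block contributes a factor of at most one. Therefore
$$E\sqrt{Z_t^XZ_t^Y}\le e^{-\gamma(t-q)}.$$

Take $0<\eta<\min\{\gamma/\lambda_X,\ z-J_Y\}$. If both $x(t)$ and $y(t)$ are at least $(z-\eta)t$, then (17) gives $\sqrt{Z_t^XZ_t^Y}\ge K^{-1}e^{(C-\lambda_X\eta)t}$. By Markov's inequality, this event has probability $O(e^{-Ct})$. On the other hand,
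$$Q[y(t)\ge(z-\eta)t]=e^{-t\phi_Y(z-\eta)+o(t)},\qquad \phi_Y(z-\eta)<C.$$
Subtracting proves the claim for any $C'\in(\phi_Y(z-\eta),C)$. □

For i.i.d. rewards, (15) says that the two laws differ only by location and scale. In that case CRN with inversion gives $y(t)=ax(t)+ct$. For a regular pair, the error event is then a one-sided deviation of $x(t)/t$ beyond the crossing point, and its rate is $C(X,Y)$. Hence, for a regular pair of finitely valued i.i.d. designs, CRN with inversion is rate optimal among all couplings if and only if the reward laws differ only by location and scale.

**Example 6.1.** Let $\zeta$ equal $2$ with probability $1/3$ and $-1$ otherwise. Give $Y$ i.i.d. rewards distributed as $\zeta$, and give $X$ i.i.d. rewards distributed as $\Delta-\zeta$, with $\Delta>0$ small.

We have $\phi_\zeta(p)=p^2/4-p^3/24+O(p^4)$. Inverting this series gives $u_\zeta(r)+l_\zeta(r)=2r/3+O(r^2)$, an analytic function near zero. Both gaps in Definition 3.1 equal $\Delta-u_\zeta(r)-l_\zeta(r)$, so the pair is regular. Under CRN with inversion, the reward of $Y$ minus that of $X$ is $1-\Delta$ with probability $2/3$ and $-2-\Delta$ otherwise, so it has variance 2. Under independence the variance is 4. The rates are as follows.

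| Coupling | Convergence rate |
|---|---|
| Independent | $\Delta^2/8+O(\Delta^3)$ |
| CRN | $\Delta^2/4+O(\Delta^3)$ |
| Optimal | $3\Delta/2+O(\Delta^2)$ |

These designs satisfy the monotonicity conditions of Ref. 4. The restriction on couplings made there can thus cost an unbounded factor in the rate.

### 6.2. Schemes That Treat Each Design Separately

In its broadest sense, a CRN scheme generates each infinite trajectory from a shared random source by a map that depends only on that design's law. The map may look arbitrarily far ahead. When the aim is equality, one joint construction can be within a constant factor of optimal for every pair (Refs. 16–17). For ordinal comparison this is impossible.

**Theorem 6.2.** For every $\kappa>0$, there are three designs with finitely valued i.i.d. rewards and finite pairwise crossing levels such that, under every coupling, some pair $i<j$ satisfies
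$$\liminf_{t\to\infty}-\frac1t\log\operatorname{Prob}[S_j(t)>S_i(t)]<\kappa\,C(\theta_i,\theta_j).$$
Consequently, no CRN scheme in the broad sense attains a fixed positive fraction of the maximal rate for all pairs of designs.

**Proof.** We may assume that $1/\kappa$ is an integer. Put $\alpha=\kappa/16$. Choose $\eta$ with $1/\eta$ an integer and $2\eta/\kappa+\eta/2<\alpha/4$, and put $\beta=\eta^2$. For large $M$, define the rewards as follows.

| Design | Rare values and their probabilities | Value otherwise |
|---|---|---|
| $\theta_1$ | $\eta$ with $e^{-\eta M}$; $(1-\alpha)/2$ with $e^{-M/2}$ | $0$ |
| $\theta_2$ | $1+\beta$ with $e^{-M}$ | $-\beta$ |
| $\theta_3$ | $1$ with $e^{-M}$; $1+2\beta$ with $e^{-4M/\kappa}$ | $-\alpha$ |

As $M\to\infty$, the means and the lower branches $l_i$ converge uniformly to $0>-\beta>-\alpha$. The largest rewards are in the opposite order, so all crossing levels are finite.

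For one design, write the rare probabilities as $e^{-Mc_j}$, and give the common value the cost $c_0=0$. The relative entropy of a law $\pi$ with respect to the reward law is $M\sum_j\pi_jc_j+O(1)$, uniformly in $\pi$. Also, $u(r)$ is the largest mean among laws of relative entropy at most $r$. Hence $u_i(Mr)$ converges uniformly to $\bar u_i(r)$, the largest mean subject to $\sum_j\pi_jc_j\le r$. Explicitly,
$$\bar u_1(r)\ge r\ \text{ on }[0,\eta],\qquad \bar u_1(r)\ge(1-\alpha)r\ \text{ on }[0,1/2],$$
$$\bar u_2(r)=-\beta+(1+2\beta)\min\{r,1\},$$
and $\bar u_3$ interpolates linearly between $(0,-\alpha)$, $(1,1)$, and $(4/\kappa,1+2\beta)$.

It follows that $\bar u_1>\bar u_2$ on $[0,\eta]$, $\bar u_1>\bar u_3$ on $[0,1/4]$, and $\bar u_2>\bar u_3$ on $[0,2/\kappa]$. For large $M$, therefore,
$$C(\theta_1,\theta_2)\ge\eta M,\qquad C(\theta_1,\theta_3)\ge M/4,\qquad C(\theta_2,\theta_3)\ge2M/\kappa.$$

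Put $t_1=8/\kappa$ and $t_2=2/(\kappa\eta)\ge t_1$. Fix such an $M$ with $\alpha M/4>t_2\log3$. Suppose that some coupling violates the conclusion. Then each of the inequalities
$$S_2(n)\ge S_3(n),\qquad S_1(nt_1)\ge S_3(nt_1),\qquad S_1(nt_2)\ge S_2(nt_2)$$
fails with probability at most $e^{-2Mn+o(n)}$.

With probability $e^{-Mn}$, the first $n$ rewards of $\theta_3$ all equal 1. The rewards of $\theta_3$ and $\theta_2$ are never below $-\alpha$ and $-\beta$, respectively. Thus, for large $n$, with probability at least $e^{-Mn}/2$,
$$S_1(nt_1)\ge n(1-\alpha t_1)=n/2,\qquad S_1(nt_2)\ge n(1-\beta t_2)=n(1-2\eta/\kappa).\tag{16}$$

The cumulant generating function of $\theta_1$ satisfies $\Lambda_1(M)\le\log3$ and $\Lambda_1((1+\alpha)M)\le\alpha\eta M+\log3$. Apply Markov's inequality to $\exp\{M[\alpha S_1(nt_1)+S_1(nt_2)]\}$. The probability of (16) is at most
$$\exp\{-nM(1+\alpha/2-2\eta/\kappa-\eta/2)+nt_2\log3\}=o(e^{-Mn}),$$
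a contradiction.

Finally, a CRN scheme couples all three designs at once, and it couples each pair just as it would without the third design. By Theorem 4.1, the maximal rate for the pair alone is at least $C(\theta_i,\theta_j)$. □

## 7. Appendix: Estimates for Tilted Chains

We prove Lemma 5.1 by the change of measure of Bahadur and Rao (Ref. 18). Let $e_s$ be the positive right eigenvector of $[p(i,j)e^{sL(j)}]$, normalized to have sum one. The tilted chain has transition probabilities
$$p_s(i,j)=p(i,j)\,e^{sL(j)-\Lambda(s)}\,e_s(j)/e_s(i).$$
Its likelihood ratio over $n$ steps is
$$Z_n=e^{sS(n)-n\Lambda(s)}\,e_s(\xi_n)/e_s(\xi_0).\tag{17}$$
For $s$ in a compact set, the last ratio is bounded above and away from zero.

Take $s=\phi'(p)$ with $p\in\mathcal P$. Then $Z_n$ is within a constant factor of $e^{n\phi(p)+s(S(n)-pn)}$. The tilted chain has mean reward $p$ and asymptotic variance $\Lambda''(s)$. This variance is positive, since otherwise all cycles of the transition graph would have the same mean reward and $\{\phi<\infty\}$ would be a single point.

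We use the finite-state case of the uniform Berry–Esseen theorem (Ref. 19, Theorem 2). It applies to a family of chains with common geometric ergodicity constants, uniformly bounded rewards, and asymptotic variances bounded away from zero. For such a family, the distribution function of the standardized sum is within $K/\sqrt n$ of the normal one, with the same $K$ throughout. The tilted chains with $p\in\mathcal P$ satisfy these conditions by compactness.

Under the tilted law, $S(n)$ therefore falls in any unit interval with probability at most $K/\sqrt n$. Summing $1/Z_n$ over the intervals $[pn+v+j,\ pn+v+j+1)$, $j\ge0$, gives (a), because $s$ is positive and bounded away from zero in that case.

For large fixed $w$ and $n\ge n_0$, the same theorem shows that $[pn,pn+w]$ has tilted probability at least $1/\sqrt n$. With (17), this gives (b).

Finally, Poisson's equation expresses $S(j)-pj$, under the tilted law, as a martingale with uniformly bounded increments plus a uniformly bounded remainder. By Kolmogorov's inequality, the event in (c) has tilted probability at least $1/2$ when $w$ is large. On that event $Z_n\le Ke^{n\phi(p)+|s|w\sqrt n}$. This gives (c) for $n\ge1$, and the case $n=0$ is trivial. □
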